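# Particle Lower Bounds for Partially Observable Stochastic Games with Correlated Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for particle approximations of partially observable stochastic games (POSGs) depend on how much the players' pooled observations reveal about the state. No player sees the pooled observations, so one might hope that bounding each player's private information is enough. We show that it is not when sensor noise is correlated across players.

We construct two-player games of horizon $D$, with two observations and three actions per player, in which neither player learns anything about the initial state. Even so, every weighted set of at most $\exp(c\log^2 D/\log\log D)$ particles creates a false equilibrium. In single-round general-sum games whose rewards may depend on observations, we can make *every* exact equilibrium of the particle game false.

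For single-round games we also prove a converse. With the accuracy, the number of players and the private likelihood ratio fixed, the worst-case particle count matches the largest database that private information retrieval can handle, up to constant factors in size and communication.

## 1 Introduction

This paper asks which measure of information controls the number of particles needed to approximate a game. For a single agent, it suffices to bound the ratio between posterior and prior [2]. Becker and Sunberg [1] carry this guarantee to POSGs with the conditional distribution information set tree (CDIT). Their analysis applies the ratio to the posterior given *all* players' observations.

The joint ratio can be enormous even when every player is poorly informed. With independent sensors, it can grow exponentially in the number of players. With a shared error, such as a common clock offset, each reading may be worthless while the difference of two readings determines the state. Since a policy uses only its owner's readings, a natural improvement of [1] would replace the joint ratio by a private one.

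We determine how far this replacement can go. After the background in Section 2, Section 3 turns private information retrieval schemes into games that defeat every small particle set. Section 4 shows that, in single-round games, such schemes are the only obstruction. It also gives two cases where the replacement succeeds, and a solver that avoids the obstruction. Finally, Section 5 presents explicit hard games whose sensors add shared noise to the state.

## 2 Background

### 2.1 Single-round POSGs

A *single-round game* has $N$ players and a finite state space with a full-support prior $b_0$. A state $s\sim b_0$ generates a joint observation $o\sim Z(\cdot\mid s)$. Player $i$ sees $o^i$, chooses an action $a^i$, and receives $r^i(s,o,a)\in[0,1]$. Each player has at most $n$ observations and $m$ actions.

Rewards are *state-based* if they ignore $o$, as in [1]. Sensors are *independent* if $Z(\cdot\mid s)$ is the product of its marginals $Z^i(\cdot\mid s)$.

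Let $\nu$ and $\nu^i$ be the laws of $o$ and $o^i$ under $b_0$, and discard observations of probability zero. The *joint ratio* and the *private ratio* are
$$d_\infty=\max_{s,o}\frac{Z(o\mid s)}{\nu(o)},\qquad K=\max_{i,s,o^i}\frac{Z^i(o^i\mid s)}{\nu^i(o^i)}.$$
Thus $K=1$ means that each player's observation is independent of the state.

For a joint policy $\pi$, let $F^i_\pi(s)$ be player $i$'s expected reward in state $s$. Put $U^i(\pi)=\mathbb E_{s\sim b_0}F^i_\pi(s)$ and
$$\mathrm{NashConv}(\pi)=\sum_i\Big[\max_{\tilde\pi^i}U^i(\tilde\pi^i,\pi^{-i})-U^i(\pi)\Big].$$

### 2.2 Particle approximation

A *particle belief of size $C$* is any distribution $\hat b$ supported on at most $C$ states. Its *particle game* replaces $b_0$ by $\hat b$ and keeps everything else exact. For deterministic transitions, this is a particle CDIT with all observation branches retained. Hats denote quantities in the particle game. *Sampled* particles are independent draws from $b_0$ with equal weights.

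We call $\hat b$ *$\epsilon$-sound* if
$$\mathrm{NashConv}(\pi)\le\widehat{\mathrm{NashConv}}(\pi)+\epsilon\quad\text{for all }\pi.$$
This is the form of the guarantee in [1, Theorem 5.5]. We call $\hat b$ *$\epsilon$-accurate* if $|U^i(\pi)-\hat U^i(\pi)|\le\epsilon$ for all $i$ and $\pi$. Accuracy need only be checked on pure policies, and it implies $2N\epsilon$-soundness [1, Lemma 5.1].

### 2.3 Private information retrieval

In private information retrieval [6], a user reads one bit of a database $x\in\{0,1\}^k$ held by $N$ servers, and no single server learns which bit. A *scheme* of length $k$ and error $\delta$, with $n$ possible queries and $m$ possible answers per server, consists of:

- for each $j\in[k]$, a law $Q(\cdot\mid j)$ on query tuples $q\in[n]^N$, whose marginals $\nu^i$ do not depend on $j$;
- answers $y^i=f^i(x,q^i)\in[m]$;
- a decoder $g(j,q,y)\in[0,1]$ with $|\mathbb E_{q\sim Q(\cdot\mid j)}\,g(j,q,y)-x_j|\le\delta$ for all $x$ and $j$.

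If $\delta=0$, then $g=x_j$ almost surely. A scheme is *additive* if its answers form an abelian group and $f^i(x,q)=\sum_j x_jv^i_j(q)$. Schemes are closely related to locally decodable codes [7].

### 2.4 Limitations of existing bounds

As printed, the bound of [1] requires a number of particles polynomial in $d_\infty$, the horizon, $1/\epsilon$, and the logarithms of the joint action and observation counts. (Its expression for $|\Sigma|$ counts histories rather than policies. We use that bound only as a benchmark.) A union bound over pure policies removes $d_\infty$ [3, 4], but costs $O(Nn\log m/\epsilon^2)$ particles. The question is whether $\mathrm{poly}(N,K,\log nm,1/\epsilon)$ particles suffice.

The closest earlier work is by Briët, Dvir and Gopi [5]. They show that locally decodable codes correspond to distributions over smooth functions on the Boolean cube whose sample means converge slowly. Theorems 1 and 3 adapt the two directions of their argument to games and larger answer sets.

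Slow convergence only supplies one badly estimated profile. It leaves open whether a good choice of particles, weights and equilibrium avoids the problem. Theorem 2 rules this out. The retrieval schemes we use are all known.

### 2.5 Summary of improvements

The table gives worst-case particle counts for $\epsilon$-soundness in single-round games, with $K$ and $\epsilon\le1/4$ fixed. Here $\Lambda(h)=\exp(c\log^2h/\log\log h)$ for a small absolute constant $c>0$. It grows faster than every polynomial.

| Sensors | Players | Actions | Particles |
|---|---|---|---|
| Independent | $N$ | fixed $m\ge4$ | $\Omega(N)$ and $O(N\log 2N)$ |
| Correlated | 2 | fixed $m\ge4$ | $\Theta(\log n)$ |
| Correlated | 2 | $n^{O(1)}$ | at least $\Lambda(\log n)$ |
| Correlated | 3 | 1024 | at least $\Lambda(\log n)$ |
| Correlated | $O(\log^2n)$ | $O(\log^2n)$ | $n^{\Theta(1)}$ |

## 3 Retrieval games

In both constructions the players act as servers, the state is the requested index, and the database records which states carry particles.

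### 3.1 Creating a false equilibrium

Given a scheme, let $s$ be uniform on $[k]$ and set $Z=Q$. Each player chooses an answer $y^i$. Player 1 also chooses a bet $\xi\in\{0,1\}$ and receives
$$\xi\,g(s,o,y)+(1-\xi)/2.$$
The other players receive zero. This game has $n$ observations, at most $2m$ actions, and $K=1$. Its rewards are state-based whenever $g$ ignores the queries.

**Theorem 1.** *For every particle belief of size at most $k/8$, some joint policy satisfies*
$$\widehat{\mathrm{NashConv}}(\pi)\le\delta,\qquad \mathrm{NashConv}(\pi)\ge3/8-\delta.$$
*If $\delta=0$, this also holds when all players share Player 1's reward.*

*Proof.* Let $x$ be the indicator of the support of $\hat b$. Let each player answer $f^i(x,o^i)$, and let Player 1 bet. Then $\hat U^1\ge1-\delta$, so no deviation gains more than $\delta$ in the particle game. In the true game, $U^1\le1/8+\delta$, while declining the bet earns $1/2$. If $\delta=0$ and the reward is shared, every player earns the maximum possible reward in the particle game. ∎

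### 3.2 Making every equilibrium false

The game above has other equilibria that a solver might select. We now make the equilibrium conditions compute the database and the answers. Simulating a computation by best responses, and averaging over thresholds to avoid ties, are ideas from [12]. Using a player's types as gates appears in [13].

**Theorem 2.** *Let $N\ge2$. An additive scheme of length $k$ and error zero yields a single-round general-sum game with $K=1$, at most $Nnk(k+1)+1$ observations, and $2m$ actions. Its rewards depend on observations. For every particle belief of size at most $k/8$, every exact Nash equilibrium of the particle game has $\mathrm{NashConv}\ge1/20$ in the true game.*

**Construction.** The state is uniform on $[k]$. An action is a pair $(y,\xi)$ consisting of a group element and a bit. An observation is either an idle symbol or a *cell* $(t,i,q,\ell)$, where
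$$t\in[k],\qquad i\in[N],\qquad q\in\operatorname{supp}\nu^i,\qquad \ell\in[k+1].$$
If $k+1-\ell$ is even, the cell belongs to player $i$. Otherwise it belongs to player 2 when $i=1$, and to player 1 when $i>1$. Consecutive cells therefore have different owners.

Put $\tau_t=t/k^2$. Independently of $s$, nature draws $t$ uniformly and chooses one of two kinds of round.

*Link round, with probability $2/3$.* With probability $1/2$ set $(i,\ell)=(1,k+1)$, and otherwise draw $(i,\ell)$ uniformly. Draw $q\sim\nu^i$. Show cell $(t,i,q,\ell)$ to its owner, who plays $(y,\xi)$. If $\ell>1$, also show cell $(t,i,q,\ell-1)$ to its owner, who plays $(y',\xi')$. Everyone else is idle.

Let $\bar y=y'+\xi'v^i_{\ell-1}(q)$, with $\bar y=0$ when $\ell=1$. Only the owner of cell $\ell$ is paid, and the reward is
$$\begin{cases}\tfrac12\mathbf 1[y=\bar y]+\tfrac12\big(\xi\,\mathbf 1[s=\ell]+(1-\xi)\tau_t\big),&\ell\le k,\\[2pt] \mathbf 1[y=\bar y],&\ell=k+1.\end{cases}$$

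*Test round, with probability $1/3$.* Draw $q\sim Q(\cdot\mid s)$ and show $(t,i,q^i,k+1)$ to each player $i$. Only Player 1 is paid, and the reward is
$$\tfrac12\big(\xi^1g(s,q,y)+(1-\xi^1)/2\big).$$

The joint observation identifies the kind of round and the paid cell, so the rewards are well defined. In both kinds of round, each player's observation has a law that does not depend on $s$. Hence $K=1$.

*Proof of Theorem 2.* Fix $\hat b$ and an equilibrium of its particle game. Every cell has positive probability, so its owner best responds there.

Call $t$ *untied* if $\hat b(j)\ne\tau_t$ for all $j$. The thresholds are distinct and positive, so at least $7k/8$ values of $t$ are untied. Fix one, and put $x_j=\mathbf 1[\hat b(j)>\tau_t]$. Since $\hat b$ has at most $k/8$ atoms and $\tau_t\le1/k$,
$$\sum_j\hat b(j)x_j\ge\frac78,\qquad \frac1k\sum_jx_j\le\frac18.\tag{1}$$

We claim that for $\ell\le k$ the action at cell $(t,i,q,\ell)$ is
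$$\Big(\sum_{j<\ell}x_jv^i_j(q),\ x_\ell\Big).$$
Only link rounds paying this cell affect its owner's choice. In those rounds $s\sim\hat b$, so the owner compares $\hat b(\ell)$ with $\tau_t$ and strictly prefers $\xi=x_\ell$. By induction on $\ell$, the value $\bar y$ equals the displayed sum, and the owner strictly prefers to match it. This proves the claim.

At a final cell, therefore, $\bar y=f^i(x,q)$. Each player $i>1$ gives this answer, because test rounds pay them nothing.

For Player 1, a test round shows this cell with probability $\theta=\nu^1(q)/(3k)$. A link round pays this cell with probability at least $\theta$. The correct answer thus contributes at least $\theta$ to utility, and any other answer contributes at most $\theta/2$. So Player 1 also answers correctly.

Consequently $g=x_s$ in every test round with this $t$. Conditional on such a round and on $q^1$, the state still has law $\hat b$. By (1), Player 1 strictly prefers to bet.

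Now consider the true game. Let Player 1 keep all answers but decline the bet at every final cell with untied $t$. This changes only test rewards. By (1), the gain is at least
$$\frac13\cdot\frac78\cdot\frac12\Big(\frac12-\frac18\Big)=\frac7{128}>\frac1{20}.\qquad∎$$

Dependence of rewards on observations is needed here. With $K=1$ and state-based rewards, there is always an equilibrium that ignores observations. Such equilibria involve only $m^N$ pure profiles, whose utilities are easy to estimate.

## 4 Convergence guarantees under a private ratio

All games in this section are single-round, with $n,m\ge2$ and $\epsilon,p\in(0,1)$. We first prove the converse to Theorem 1, then treat two favorable cases and a different solver.

### 4.1 Retrieval is the only obstruction

A class of $[0,1]$-valued functions *$\alpha$-shatters* $s_1,\dots,s_d$ if there are levels $\theta_j$ with the following property. For every $x\in\{0,1\}^d$, some $F$ in the class has $F(s_j)\ge\theta_j+\alpha$ when $x_j=1$, and $F(s_j)\le\theta_j-\alpha$ when $x_j=0$.

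We use a standard consequence of [14, Theorem 1], Dudley's entropy integral and McDiarmid's inequality. There is an absolute constant $c_0>0$ such that, if no set of more than $d$ points is $c_0\epsilon$-shattered, then $O((d+\log(2/p))/\epsilon^2)$ samples estimate all means within $\epsilon$ with probability $1-p$.

**Theorem 3.** *Let $R=\lceil6K^2/(c_0\epsilon)^2\rceil$. Let $k^*$ be the largest length of an $N$-server scheme with $n^R$ queries, $m^R$ answers and error $1/20$. Then $O((k^*+\log(2N/p))/\epsilon^2)$ sampled particles are $\epsilon$-accurate with probability $1-p$.*

*Proof.* Put $\alpha=c_0\epsilon$ and fix one player's reward $r$. Suppose its functions $F_\pi$ $\alpha$-shatter $s_1,\dots,s_d$, using pure joint policies $\pi_x$. It suffices to show $d\le k^*$ and then take a union bound over players.

Server $i$ answers a query $q^i$ with $\pi^i_x(q^i)$. To retrieve $x_j$, the user runs the following trial.

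- With probability $1/K$, draw $q\sim Z(\cdot\mid s_j)$ and record the score $r(s_j,q,y)-\theta_j$.
- Otherwise, draw each $q^i$ from $(K\nu^i-Z^i(\cdot\mid s_j))/(K-1)$ and record zero.

The second law is a probability distribution by the definition of $K$, and it is never used if $K=1$. Each query has law $\nu^i$, regardless of $j$.

The score lies in $[-1,1]$. Its mean is at least $\alpha/K$ if $x_j=1$, and at most $-\alpha/K$ otherwise. Run $R$ independent trials in parallel and decode by the sign of the total. By Hoeffding's inequality, the error is at most $e^{-R\alpha^2/(2K^2)}\le e^{-3}<1/20$. Averaging the output over the user's coins, conditional on $j$ and the queries, gives a decoder of the required form. Hence $d\le k^*$. ∎

Fix $N$, a bound on $K$, and $\epsilon\le1/4$. Let $C_N(h)$ be the least number of sampled particles that is $\epsilon$-sound with probability $0.9$ in every such game with $\log_2(nm)\le h$. Let $k_N(h)$ be the largest length of a scheme with error $1/20$ and $\log_2(nm)\le h$.

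**Corollary 4.** $\ k_N(h-1)/8\le C_N(h)\le O\big(k_N(O(h))\big)$.

*Proof.* For the lower bound, use Theorem 1 and $3/8-2/20>1/4$. For the upper bound, apply Theorem 3 with accuracy $\epsilon/(2N)$. ∎

In particular, $C_2(h)=2^{o(h)}$ holds if and only if bounded-error, one-round, two-server retrieval needs superlogarithmic communication. To our knowledge, that question remains open.

### 4.2 Two players with few actions

**Theorem 5.** *If $N=2$, then $C\ge4m^2K\epsilon^{-2}\ln(4nm/p)$ sampled particles are $\epsilon$-accurate with probability $1-p$.*

The proof, given in the appendix, writes utility as a bilinear form and applies matrix concentration. The result is the counterpart for games of the exponential lower bound on two-query codes [8].

### 4.3 Independent sensors

**Theorem 6.** *With independent sensors,*
$$O\!\left(\frac{NK\log(2N)\log m+\log(2N/p)}{\epsilon^2}\right)$$
*sampled particles are $\epsilon$-accurate with probability $1-p$.*

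The proof in the appendix uses correlated sampling, as in [17]. In this setting $d_\infty$ can equal $K^N$, so the private ratio gives an exponential saving.

For fixed $m\ge4$, $p$ and $\epsilon\le1/4$, the dependence on $N$ and $K$ is tight up to the logarithm. Take integer $K$ and uniform states $(z,i)\in[K]\times[N]$. Everyone observes $z$, and the decoder returns player $i$'s answer bit. The policy in which each player $i$ answers $x_{z,i}$ gives the conclusion of Theorem 1 with $k=NK$ and $\delta=0$. Only one player is paid in this example, so it also rules out $\epsilon$-accuracy.

For soundness in general games, Theorem 6 must be applied with accuracy $\epsilon/(2N)$. The first row of the table in Section 2.5 therefore needs a qualification: its upper bound is for $\epsilon$-accuracy, which gives soundness $2\epsilon$ *per player*. For the unnormalized sum, we prove only $O(N^3\log 2N)$.

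### 4.4 Solving without a particle game

**Theorem 7.** *Fix $N,m,K,\epsilon$ and $p$. There is a solver that draws $O(\log n\log\log n)$ states, evaluates $Z$ and $r$ only at those states, and with probability $1-p$ returns a policy from which no player can gain more than $\epsilon$.*

The solver, described in the appendix, updates a model of the game by multiplicative weights, in the manner of [16]. The bound concerns samples, not running time.

## 5 Explicit examples

We use two published facts.

- **Matching vectors** [9], in the form used in [10, 11]. For $\kappa\in\{6,511\}$ and large $h$, there are $k\ge8\Lambda(h)$ vectors $u_j\in\mathbb Z_\kappa^h$ with $\langle u_j,u_j\rangle=0$. For $l\ne j$, the product $\langle u_l,u_j\rangle$ lies in $\{1,3,4\}$ if $\kappa=6$, and in $\{1,147,365\}$ if $\kappa=511$.
- **A decoding polynomial** [10]. There are $\zeta\in\mathbb F_{512}$ of order 511 and $P(X)=\sum_{i=1}^3c_iX^{\beta_i}$ with $P(1)=1$ and $P(\zeta^e)=0$ for $e\in\{1,147,365\}$.

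In each scheme below, $j$ is the state and $w$ is uniform shared noise. Each individual query is uniform.

**(a) Two players, few actions** [6]. Take $q^1=w$ and $q^2=w+e_j$ in $\mathbb Z_2^h$, with $f(x,q)=\langle x,q\rangle$. Then $y^1+y^2=x_j$, and $k=h$.

**(b) Two players, many actions** [11]. Use $\kappa=6$. Take $q^1=w$ and $q^2=w+u_j$ in $\mathbb Z_2^h$, with
$$f(x,q)=\sum_lx_l(-1)^{\langle u_l,q\rangle}(1,u_l)\in\mathbb F_3^{h+1}.$$
Then
$$\langle y^1+y^2,(1,-u_j)\rangle=\sum_lx_l(-1)^{\langle u_l,w\rangle}\big(1+(-1)^{\langle u_l,u_j\rangle}\big)\big(1-\langle u_l,u_j\rangle\big)=\pm2x_j.$$
Each term with $l\ne j$ vanishes, because its inner product is odd or equals 1 modulo 3.

**(c) Three players** [10]. Take $q^i=w+\beta_iu_j$ in $\mathbb Z_{511}^h$, with $f(x,q)=\sum_lx_l\zeta^{\langle u_l,q\rangle}$. Then
$$\sum_ic_iy^i=\sum_lx_l\zeta^{\langle u_l,w\rangle}P(\zeta^{\langle u_l,u_j\rangle})=x_j\zeta^{\langle u_j,w\rangle}.$$

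**(d) Many players** (polynomial interpolation, see [6]). Let $N=h^2$, and let $\mathbb F$ be a prime field with $N<|\mathbb F|\le2N$. List the grid $\{0,\dots,h-1\}^h$ as $u_1,\dots,u_k$, so $k=h^h$. Let $f(x,\cdot)$ be the polynomial of individual degree below $h$ that takes the value $x_j$ at $u_j$. Take $q^i=u_j+iw$ in $\mathbb F^h$. The total degree is below $N$, so the $N$ answers determine the value at $u_j$.

All four schemes are additive, have error zero, and decode from $j$ and the answers alone. Theorems 1 and 2 therefore give the following.

**Corollary 8.** *For large $h$ there are cooperative games with state-based rewards, $K=1$, and the parameters below. Every particle belief of at most the listed size creates an exact equilibrium with true $\mathrm{NashConv}\ge3/8$.*

| | $N$ | $n$ | $m$ | Size |
|---|---|---|---|---|
| (a) | 2 | $2^h$ | 4 | $h/8$ |
| (b) | 2 | $2^h$ | $2\cdot3^{h+1}$ | $\Lambda(h)$ |
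| (c) | 3 | $511^h$ | 1024 | $\Lambda(h)$ |
| (d) | $h^2$ | at most $h^{3h}$ | at most $4h^2$ | $h^h/8$ |

*With general-sum rewards that depend on observations, and $n$ replaced by $n^{O(1)}$, every exact equilibrium of every such particle game has true $\mathrm{NashConv}\ge1/20$.*

Example (b) unrolls into a POSG with two observations and three actions per player. At step $d\le h$, the players observe $w_d$ and $w_d+u_{j,d}\bmod2$, where $w_d$ is a fresh random bit. They then spend $h+2$ steps entering their answers and the bet. The state records these actions deterministically, and the undiscounted reward is paid at the end.

The horizon is $D=2h+O(1)$, and neither player learns anything about $j$. The proof of Theorem 1 applies unchanged, so **no particle count polynomial in the horizon is $1/4$-sound in all such games**.

Example (c) also separates sampling from particle approximation. Theorem 7 finds an approximate equilibrium from $O(\log n\log\log n)$ samples. Yet in the general-sum version, no particle game of polylogarithmic size has even one good exact equilibrium.

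## 6 Conclusion

In single-round games, the joint ratio in the CDIT guarantee can be replaced by a private ratio when sensors are independent, or when there are two players with few actions. With correlated sensors, the replacement fails for three players, and for two players with a long horizon.

The lower bounds concern cooperative and general-sum games, and we do not settle the two-player zero-sum case. The upper bounds cover only single-round games. Within that class, Corollary 4 shows that closing the remaining gap for a fixed number of players is equivalent to closing the gap for private information retrieval.

## Appendix

### Proof of Theorem 5

Fix one reward function $r$, and define the nonnegative matrix
$$W_s[(o^1,a^1),(o^2,a^2)]=\frac{Z(o\mid s)\,r(s,o,a)}{\sqrt{\nu^1(o^1)\nu^2(o^2)}}.$$
For a pure policy, $F_\pi(s)=z_1^\top W_sz_2$, where $z_i(o^i,a^i)=\sqrt{\nu^i(o^i)}\,\mathbf 1[\pi^i(o^i)=a^i]$ is a unit vector. It therefore suffices to estimate $\mathbb EW_s$ in operator norm.

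Put $\psi_i(o^i,a^i)=\sqrt{\nu^i(o^i)}$. Summing rows and columns gives, entrywise,
$$W_s\psi_2\le mK\psi_1,\qquad W_s^\top\psi_1\le mK\psi_2,\qquad \mathbb E[W_s]\psi_2\le m\psi_1.$$
The Schur test gives $\|W_s\|\le mK$. Also $\mathbb E[W_sW_s^\top]\psi_1\le m^2K\psi_1$, so $\|\mathbb EW_sW_s^\top\|\le m^2K$. The same bound holds for $\mathbb EW_s^\top W_s$ by symmetry.

The centered matrices thus have norm at most $2mK$ and variance at most $m^2K$. By the matrix Bernstein inequality [15, Theorem 6.1.1], the sample mean errs by more than $\epsilon$ with probability at most
$$2nm\exp\!\Big(-\frac{C\epsilon^2}{2m^2K+4mK\epsilon/3}\Big)\le2nm\exp\!\Big(-\frac{C\epsilon^2}{4m^2K}\Big).$$
A union bound over the two rewards finishes the proof. ∎

### Proof of Theorem 6

Let $L=\lceil K\ln(2N)\rceil$. Let $\omega$ consist of independent pairs $(o_{il},\eta_{il})$ for $i\le N$ and $l\le L$, where $o_{il}\sim\nu^i$ and $\eta_{il}$ is independently uniform on $[0,1]$. In state $s$, assign player $i$ the first $o_{il}$ satisfying
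$$\eta_{il}\le\frac{Z^i(o_{il}\mid s)}{K\nu^i(o_{il})}.$$
Each trial succeeds with probability $1/K$. All players therefore receive an observation with probability
$$\rho=\big(1-(1-1/K)^L\big)^N\ge1/2,$$
which does not depend on $s$. Conditional on this event, the assigned observations have law $\prod_iZ^i(\cdot\mid s)=Z(\cdot\mid s)$.

Fix one reward function. Let $G_{\pi,\omega}(s)$ be its value under the pure policy $\pi$ and the assigned observations, or zero if some player receives none. Then $F_\pi=\rho^{-1}\mathbb E_\omega G_{\pi,\omega}$.

For fixed $\omega$, there are at most $m^{NL}$ distinct functions $G_{\pi,\omega}$. Jensen's inequality and Hoeffding's maximal inequality give
$$\mathbb E\max_\pi|U(\pi)-\hat U(\pi)|\le2\sqrt{\frac{\ln(2m^{NL})}{2C}}.$$
Changing one particle changes the maximum by at most $1/C$. McDiarmid's inequality and a union bound over the $N$ rewards give the result. ∎

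### Proof of Theorem 7

**Checking a fixed policy.** Fix $\pi$ and a player $i$. Define
$$X_{o^i,a^i}(s)=\sum_{o^{-i},a^{-i}}Z(o\mid s)\,\pi^{-i}(a^{-i}\mid o^{-i})\,r^i(s,o,a).$$
Since $0\le X_{o^i,a^i}(s)\le Z^i(o^i\mid s)$, its second moment is at most $K\nu^i(o^i)^2$.

With $B$ samples, the largest utility error over player $i$'s deviations is at most the sum of the estimation errors of these variables. Its expectation is therefore at most $m\sqrt{K/B}$. By McDiarmid's inequality,
$$B=O\big((m^2K+\log(2NT/p))/\epsilon^2\big)$$
samples make this error at most $\epsilon/8$ for all players, with probability $1-p/T$. We choose $T$ below.

**The model.** Let $\Omega$ contain all triples $(i,o,a)$ and one extra point, and put $M=Nm^N$. Define a distribution $\mu$ on $\Omega$ by
$$\mu(i,o,a)=\mathbb E_s[Z(o\mid s)r^i(s,o,a)]/M,$$
with the remaining mass on the extra point. Let $\phi_{i,\pi}$ equal $\pi(a\mid o)$ at each $(i,o,a)$ and zero elsewhere. Then $U^i(\pi)=M\langle\mu,\phi_{i,\pi}\rangle$. Any distribution $\lambda$ on $\Omega$ likewise defines a finite game with utilities $U^i_\lambda(\pi)=M\langle\lambda,\phi_{i,\pi}\rangle$.

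**The solver.** Start with uniform $\lambda$. Repeat the following at most $T=\lfloor8M^2\epsilon^{-2}\ln|\Omega|\rfloor+1$ times.

1. Compute a Nash equilibrium $\pi$ of $U_\lambda$, and draw $B$ fresh states to form $\hat U$.
2. If $|U^i_\lambda-\hat U^i|\le3\epsilon/8$ at every $(\tilde\pi^i,\pi^{-i})$ for every $i$, return $\pi$.
3. Otherwise take a violating player $i$ and profile $\pi'$, and let $\sigma$ be the sign of $\hat U^i(\pi')-U^i_\lambda(\pi')$. Multiply $\lambda$ by $\exp(\sigma\epsilon\phi_{i,\pi'}/M)$ and normalize.

With probability $1-p$, every batch has error at most $\epsilon/8$ on the deviations it checks. Assume this event.

If the solver returns $\pi$, then $|U^i_\lambda-U^i|\le\epsilon/2$ at $\pi$ and at all of player $i$'s deviations. Hence no player can gain more than $\epsilon$.

At each update, $\sigma\langle\mu-\lambda,\phi_{i,\pi'}\rangle\ge\epsilon/(4M)$. By Hoeffding's lemma, $\mathrm{KL}(\mu\Vert\lambda)$ decreases by at least
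$$\frac{\epsilon^2}{4M^2}-\frac{\epsilon^2}{8M^2}=\frac{\epsilon^2}{8M^2}.$$
The divergence starts at most at $\ln|\Omega|$ and stays nonnegative, so the solver returns within $T=O(\log n)$ rounds. It uses at most $TB=O(\log n\log\log n)$ samples. ∎
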